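# A formula for the curse of dimensionality in estimating cuboid probabilities under independent multiplicative errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the probability that an arbitrarily distributed vector in $\mathbb R_+^d$ lies in a given cuboid, when its coordinates are multiplied by independent errors with known densities. The accuracy and a multiplicative tolerance $\lambda$ at the boundary are fixed, and $d$ grows. For all error densities, we bound the sample complexity from above and below by univariate quantities. For identically distributed errors and cuboids with equal sides, under a mild condition on the Mellin transform, the bounds determine the upper growth exponent in $d$ of the logarithm of the sample complexity. For all but countably many $\lambda$, this exponent is $1/(2+\rho)\le1/2$, where $\rho$ is the exponent of a univariate testing problem. For the joint distribution function it is $0$ under uniform errors, $1/3$ under Pareto errors and $1/2$ under log-normal errors. Under Gamma errors it is an explicit function of $\lambda$ that takes every value in $(0,1/2)$.

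## 1. Introduction

Let $\mathbf X=(X_1,\dots,X_d)$ be a random vector in $\mathbb R_+^d=(0,\infty)^d$ with unknown law. We observe independent copies $\mathbf Y_1,\dots,\mathbf Y_n$ of
$$\mathbf Y=(X_1U_1,\dots,X_dU_d),$$
where $\mathbf X,U_1,\dots,U_d$ are independent and $U_j$ has a known density $g_j$ on $\mathbb R_+$. We ask how fast $n$ must grow with $d$ in order to estimate the joint distribution function, the joint survival function, or the probability of a histogram cell.

Let $\mathbf A=\prod_jA_j\subseteq\mathbf A'=\prod_jA_j'$ be nonempty products of Borel sets, and let $\varepsilon\in(0,1/4]$. The *sample complexity* $N_\varepsilon(\mathbf A,\mathbf A')$ is the least $n\ge1$, or $\infty$ if there is none, for which a possibly randomised estimator $\widehat\vartheta$ satisfies
$$\mathbb P(\mathbf X\in\mathbf A)-\varepsilon\le\widehat\vartheta\le\mathbb P(\mathbf X\in\mathbf A')+\varepsilon\tag{1}$$
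with probability at least $2/3$, for every law of $\mathbf X$. As in the Lévy distance, the gap between $\mathbf A$ and $\mathbf A'$ replaces a smoothness assumption. Without errors, $O(\varepsilon^{-2})$ observations suffice in every dimension.

Univariate multiplicative deconvolution was treated with the Mellin transform in [1, 3]. Brenner Miguel [2] developed the multivariate anisotropic theory and closed with the observation that the spectral cut-off estimator is subject to the curse of dimensionality. This observation is our starting point. For additive errors, see [4, 12, 18, 19] on multivariate densities and [5] on univariate distribution functions. These works fix $d$ and express the difficulty through the modulus of the Mellin or Fourier transform of the error.

The closest results for growing $d$ concern *population recovery* on $\{0,1\}^d$ [8, 14]. Polyanskiy, Suresh and Wu [16] and De, O'Donnell and Servedio [6] proved that estimating the probability of one string to fixed accuracy takes $\exp(\Theta(d^{1/3}))$ observations under bit flips. Under erasures the number is bounded in $d$ [16]. Their analysis reduces these two binary channels to extremal problems for univariate polynomials.

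We treat arbitrary error densities, which may differ between coordinates. To coordinate $j$ we attach a univariate testing modulus $D_j$, and we let $M$ be the solution, rounded up, of
$$M^2=\sum_{j=1}^dD_j(M).$$
We prove that the logarithm of the sample complexity lies between multiples of $M$ and $M\log(2d\kappa)$, apart from a change of the tolerance in the upper bound. Here $\kappa$ is the size of a univariate deconvolution kernel. For the usual error laws $\log\kappa\le d^{o(1)}$, so the two bounds give the exponent of $d$. The bounds also hold for every dominated Markov kernel in place of multiplication by $U_j$.

The resulting order of difficulty differs from the classical one. A uniform error and its reciprocal have Mellin transforms of equal modulus on the line used below, yet their exponents for the distribution function are $0$ and $1/3$. At coarse tolerance, a super smooth Gamma error is easier than a smooth Pareto error.

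Several tools are borrowed. Chebyshev polynomials were used for approximate inclusion–exclusion by Linial and Nisan [13], and Markov's inequality gives the corresponding degree lower bound [15]. Moment-matching priors appear in [11]. The duality between testing moduli and linear estimators is developed in [7, 10, 17]. The new step is to use the dual of the testing modulus to suppress the vectors on which a low-degree inclusion–exclusion formula fails. This lowers the degree from $\sqrt d$ to $M$.

Section 2 presents the estimator and the general bounds. Section 3 derives the formula for the exponent, and Section 4 evaluates it. The proofs are in the Appendix.

## 2. Minimax theory

Let $U$ have density $g$. We write $p_x(y)=g(y/x)/x$ for the density of $xU$, and $p_\pi=\int p_x\,\pi(dx)$ for a probability measure $\pi$. For a real function $k$, put $Pk(x)=\mathbb E\,k(xU)$. An index $j$ refers to $g_j$. The Mellin transform developed at $1$ is
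$$\varphi(t):=\mathcal M_1[g](t)=\mathbb E\,U^{it},\qquad t\in\mathbb R.$$
We compare two densities by $\Delta(p,q)=\int(p-q)^2/(p+q)$, which is equivalent to the squared Hellinger distance.

### 2.1. Two univariate quantities

Let $\emptyset\ne A\subseteq A'\subseteq\mathbb R_+$ and $B=\mathbb R_+\setminus A'$. For $m>0$, define the *testing modulus*
$$D(m)=\sup\{\pi_1(B)-m\,\Delta(p_{\pi_0},p_{\pi_1}):\ \pi_0(A)=1\},\tag{2}$$
where $\pi_0,\pi_1$ range over probability measures on $\mathbb R_+$. It measures how much mass can be placed in $B$ while the observation still looks as if $X$ were confined to $A$. It is nonincreasing and has values in $[0,1]$. If $D_j$ is the modulus of $(g_j,A_j,A_j')$, we set
$$M(\mathbf A,\mathbf A')=\min\Big\{m\in\mathbb N:\ \sum_{j=1}^dD_j(m)\le m^2\Big\}\le\lceil\sqrt d\,\rceil.\tag{3}$$
The modulus has the following dual description.

**Lemma 1.**

(i) *For every $m\ge1$ there is a function $k$ with $|k|\le1/2$ such that*
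$$Pk\ge P(k^2)+\frac{\mathbb 1_B}{12m}\ \text{ on }\mathbb R_+,\qquad Pk\le\frac{D(m)}{4m}\ \text{ on }A.\tag{4}$$

(ii) *Let $s>0$, $\tau\ge0$ and $|k|\le1$. If $Pk\ge s\mathbb 1_B-\tau$ on $\mathbb R_+$ and $\max\{Pk,P(k^2)\}\le\tau$ on $A$, then $D(1/s)\le4\tau/s$.*

The second quantity is the *kernel size* $\kappa_\varepsilon(g,A,A')$, which also depends on $d$. It is the infimum of $\max\{1,\|h\|_\infty\}$ over all bounded $h$ with
$$(1-\varepsilon)\mathbb 1_B\le Ph\le\mathbb 1_{A^c}+\frac\varepsilon d\,\mathbb 1_A,\tag{5}$$
where $\inf\emptyset=\infty$.

### 2.2. Estimation strategy

Integrating the spectral cut-off estimator of [2] over a cuboid gives the sample mean of a product $\prod_jK_j(Y_j)$. At fine tolerance, every such product with small bias has exponentially large variance.

**Proposition 1.** *Let $g_j=g$, $\mathbf A=(0,1]^d$ and $\mathbf A'=(0,\lambda]^d$, where $\lambda>1$ is close enough to $1$, depending only on $g$. Suppose that a real product $W=\prod_jK_j(Y_j)$ satisfies*
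$$\mathbb 1_{\mathbf A}(\mathbf x)-\tfrac14\le\mathbb E(W\mid\mathbf X=\mathbf x)\le\mathbb 1_{\mathbf A'}(\mathbf x)+\tfrac14\quad\text{for all }\mathbf x.$$
*Then $\sup_{\mathbf x}\mathbb E(W^2\mid\mathbf X=\mathbf x)\ge2^{d-1}$.*

We therefore apply a cut-off to the order of interaction between the coordinates. Fix a product set $\mathbf A^*$ with $\mathbf A\subseteq\mathbf A^*\subseteq\mathbf A'$, and put
$$\delta=\varepsilon/8,\qquad m=M(\mathbf A,\mathbf A^*),\qquad\kappa=\max_j\kappa_\delta(g_j,A_j^*,A_j').$$
Let $k_j$ be given by Lemma 1(i) for $(g_j,A_j,A_j^*)$ and $m$. If $\kappa<\infty$, choose $h_j$ with $\|h_j\|_\infty\le2\kappa$ that satisfies (5) for $(g_j,A_j^*,A_j')$, with $\delta$ in place of $\varepsilon$. Set
$$\ell=\log(2/\delta),\qquad t=\frac{\delta}{48m},\qquad r=\lceil3\ell^2/t\rceil,\qquad R=(6\ell/t)^2.$$
With $\mathrm T_r$ the Chebyshev polynomial of degree $r$, define a polynomial $q$ and coefficients $c_s$ by
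$$q(i)=\mathrm T_r\Big(\frac{R+1-2i}{R-1}\Big)\Big/\mathrm T_r\Big(\frac{R+1}{R-1}\Big)=\sum_{s=0}^rc_s\binom is.$$
Write $[z^av^s]$ for the coefficient of $z^av^s$. Our estimator is $\widehat\vartheta=n^{-1}\sum_{i=1}^nW(\mathbf Y_i)$, where
$$W(\mathbf y)=\sum_{a=0}^r\sum_{s=0}^rc_s\,[z^av^s]\prod_{j=1}^d\big\{1+\delta(z-1)k_j(y_j)+(1-\delta)\,v\,h_j(y_j)\big\}.\tag{6}$$
The variable $v$ performs an approximate inclusion–exclusion of order $r$. The variable $z$ suppresses vectors with too many coordinates outside the sets $A_j^*$. Given the $2d$ kernel values and the $c_s$, evaluating (6) takes $O(dr^2)$ arithmetic operations.

**Theorem 1.** *There is a universal constant $C$ such that, for all error densities, all nonempty product sets $\mathbf A\subseteq\mathbf A^*\subseteq\mathbf A'$ and all $\varepsilon\in(0,1/4]$,*
$$\log N_\varepsilon(\mathbf A,\mathbf A')\le C\,\frac{\log^2(1/\varepsilon)}{\varepsilon}\,M(\mathbf A,\mathbf A^*)\,\log(2d\kappa).$$
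*If $\kappa<\infty$, the estimator based on (6) achieves this bound.*

### 2.3. Noise assumption

To control $\kappa$ we use the following condition, in which $\operatorname{Leb}$ is the Lebesgue measure.

**[G]** For every $c>0$ and all sufficiently large $T$,
$$\operatorname{Leb}\{t\in[0,T]:\ |\varphi(t)|<\exp(-e^{cT})\}\le e^{-T}.$$

It holds whenever $|\varphi(t)|\ge\exp(-C(1+|t|)^\beta)$ for some $C$ and $\beta$. Hence it covers the usual smooth and super smooth errors. It also permits zeros. For an interval $A$ and $\lambda>1$, put
$$A^\lambda=\{xu:\ x\in A,\ 1/\lambda\le u\le\lambda\}.$$

**Lemma 2.**

(i) *If $\mathbb E\,U^a<\infty$ for all $a\in\mathbb R$, then [G] holds.*

(ii) *Assume [G], and fix a nonempty interval $A$, $\lambda>1$ and $\varepsilon\in(0,1/4]$. Then $\log\kappa_\varepsilon(g,A,A^\lambda)\le d^{o(1)}$ as $d\to\infty$.*

### 2.4. Lower bound

Both univariate quantities are obstructions for every estimator. Condition [G] is not needed here.

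**Theorem 2.** *Let $\varepsilon\in(0,1/4]$.*

(i) *For all error densities and all nonempty product sets $\mathbf A\subseteq\mathbf A'$,*
$$N_\varepsilon(\mathbf A,\mathbf A')\ge\tfrac14\,2^{M(\mathbf A,\mathbf A')/44}.$$

(ii) *If $(g_j,A_j,A_j')=(g,A,A')$ for all $j$, then $N_{\varepsilon^2/4}(\mathbf A,\mathbf A')\ge\kappa_\varepsilon(g,A,A')/3$.*

**Remark 1.** The proofs of Lemma 1 and Theorems 1 and 2 do not use the multiplicative structure. They apply whenever the coordinates pass independently through Markov kernels that have jointly measurable densities with respect to $\sigma$-finite measures. For bit flips with probability different from $0,1/2,1$, and $A=A^*=A'=\{0\}$, one has $D(m)\asymp1/m$ and $\kappa=O(1)$. This recovers the exponent $1/3$ of [6, 16]. For that channel their bounds are sharper, both by a factor $\log d$ and in $\varepsilon$.

## 3. The dimension exponent

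From now on $g_j=g$ for all $j$. Fix $\varepsilon\in(0,1/4]$ and a nonempty interval $A$. Write $N_d(\lambda)$, $M_d(\lambda)$ and $D_\lambda$ for the quantities above when $A_j=A$ and $A_j'=A^\lambda$. By scale invariance, $A=(0,1]$ corresponds to the distribution function at any point, and $A=[1,\infty)$ to the survival function. Define
$$\alpha(\lambda)=\limsup_{d\to\infty}\frac{\log\log(4N_d(\lambda))}{\log d},\qquad\rho(\lambda)=\liminf_{m\to\infty}\frac{-\log D_\lambda(m)}{\log m}\in[0,\infty].$$
The function $\rho$ is nondecreasing, so it has at most countably many discontinuities.

**Theorem 3.** *Assume [G]. Then $N_d(\lambda)\le\exp(d^{1/2+o(1)})$ for every $\lambda>1$. At every $\lambda>1$ at which $\rho$ is left-continuous,*
$$\alpha(\lambda)=\frac1{2+\rho(\lambda)}.$$
*If, in addition, the lower limit defining $\rho(\lambda)$ is a limit, then $\log(4N_d(\lambda))=d^{\alpha(\lambda)+o(1)}$.*

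**Remark 2.** Let $F$ be the distribution function of $\mathbf X$. For $A=(0,1]$, the exponent in Theorem 3 is unchanged if we require
$$F(\mathbf x)-\varepsilon\le\widehat F(\mathbf x)\le F(\lambda\mathbf x)+\varepsilon$$
simultaneously for all $\mathbf x\in[1/b,b]^d$, with $b>1$ fixed. To see this, use a tolerance $\mu<\lambda$ and round $\mathbf x$ up to a geometric grid of ratio $\lambda/\mu$. The grid has $e^{O(d)}$ points, so medians of $O(d)$ independent repetitions suffice. Then let $\mu\uparrow\lambda$.

**Remark 3.** The tolerance can be exchanged for a smoothness assumption. If $s\mapsto F(e^s\mathbf x)$ is $L$-Lipschitz, then (1) with $\lambda=e^{\varepsilon/L}$ gives absolute error $2\varepsilon$.

Conversely, multiply each observation by an independent scalar $\xi$ with $\log\xi$ uniform on $[-\log\lambda,0]$. The distribution function of $\xi\mathbf X$ has this Lipschitz property with $L=1/\log\lambda$, and it lies between $F(\mathbf x)$ and $F(\lambda\mathbf x)$. The lower bounds therefore hold for the ordinary absolute error over that Lipschitz class.

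## 4. Examples

### 4.1. Exponents of standard error laws

**Theorem 4.** *Fix $\lambda>1$ and $\varepsilon\in(0,1/4]$. In each of the following cases, $\log(4N_d(\lambda))=d^{\alpha+o(1)}$.*

(i) *If $U$ is bounded, [G] holds and $A=(0,1]$, then $\alpha=0$.*

(ii) *Suppose that $|\varphi(t)|\ge c(1+|t|)^{-\gamma}$ for some $c,\gamma>0$, and that $\int p_{x'}^2/p_x<\infty$ for some $x\in A$ and $x'\notin A^\lambda$. Then $\alpha=1/3$.*

(iii) *If $U$ is log-normal and $A\neq\mathbb R_+$ has nonempty interior, then $\alpha=1/2$.*

(iv) *If $U$ has a Gamma distribution with any shape and scale, then $\alpha=w/(1+w)$, where*
$$w=\begin{cases}1/\lambda,&A=(0,1],\ \lambda\ge2,\\[2pt]\frac12+\frac1\pi\arcsin(2/\lambda-1),&A=(0,1],\ \lambda<2,\\[2pt]\frac12+\frac1\pi\arcsin(1/\lambda),&A=[1,\infty).\end{cases}$$

**Example 1 (Beta errors and multiplicative censoring).** Let $U\sim\mathrm{Beta}(a,b)$ with $b\ge1$, which includes the uniform law. Then $|\varphi(t)|\asymp(1+|t|)^{-b}$, and $p_{x'}\le(x/x')^ap_x$ for $x'<x$. The distribution function has exponent $0$. The survival function and the cells $A=[x_1,x_2]$ have exponent $1/3$.

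**Example 2 (Pareto errors).** A Pareto variable is the reciprocal of a $\mathrm{Beta}(a,1)$ variable, so the two half-lines exchange roles. The distribution function and the cells have exponent $1/3$, and the survival function has exponent $0$.

**Example 3 (Gamma, Weibull and half-normal errors).** Under Gamma errors, the exponent of the distribution function decreases continuously from $1/2$ to $0$ as $\lambda$ runs through $(1,\infty)$. It equals $1/(1+\lambda)$ for $\lambda\ge2$. The exponent of the survival function decreases from $1/2$ to $1/3$.

If $U^b$ is Gamma distributed for some $b>0$, raising the data to the power $b$ gives the same formulas with $\lambda^b$ in place of $\lambda$. This covers Weibull errors. With $b=2$ it covers the half-normal errors of volatility models.

### 4.2. Comment

The results identify the exponent of $d$ at fixed accuracy. They leave a factor $\log(2d\kappa)$ between the bounds, and we have not optimised the dependence on $\varepsilon$. If [G] fails, Theorems 1 and 2 remain valid but need not give the same exponent. The independence of the error coordinates is used throughout, while the coordinates of $\mathbf X$ may depend on each other arbitrarily.

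## Appendix

### A.1. Preliminaries

**Minimax theorem** [9]. Let $\mathcal K$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal C$ be convex. Suppose that $\Phi:\mathcal K\times\mathcal C\to\mathbb R$ is concave and upper semicontinuous in its first argument and convex in its second. Then
$$\max_{\mathcal K}\inf_{\mathcal C}\Phi=\inf_{\mathcal C}\max_{\mathcal K}\Phi.$$
We apply this to balls of $\mathbb L^\infty$ with the weak\* topology. For a density $p$, the map $u\mapsto\int u^2p=\sup_{v\in\mathbb L^\infty}\int(2uv-v^2)p$ is convex and weak\* lower semicontinuous.

**Properties of $\Delta$.** Pointwise maximisation and the Cauchy–Schwarz inequality give
$$\Delta(p,q)=\max_{|u|\le1}\int\{2u(q-p)-u^2(p+q)\},\tag{7}$$
$$\Big(\int k(q-p)\Big)^2\le\Delta(p,q)\int k^2(p+q).\tag{8}$$
By (7), $\Delta$ is jointly convex.

**Two-point principle.** Suppose that two laws of $\mathbf X$ satisfy $F^+(\mathbf A)-F^-(\mathbf A')>2\varepsilon$. An estimator satisfying (1) yields a test between them whose two error probabilities are at most $1/3$. Hence the corresponding laws of $\mathbf Y$ are at total variation distance at least $1/(3n)$.

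### A.2. Proofs of Section 2

**Proof of Lemma 1.** (i) Put $\tau=D(m)/m\le1$. By (7),
$$-\tau=\inf_{\pi_0(A)=1,\ \pi_1}\ \max_{|u|\le1}\Big\{\int P(2u-u^2)\,d\pi_1-\int P(2u+u^2)\,d\pi_0-\frac{\pi_1(B)}m\Big\}.$$
The minimax theorem gives one function $u$ with $|u|\le1$ such that, for all $x\in\mathbb R_+$ and $x'\in A$,
$$2Pu(x)-2Pu(x')+\tau\ge P(u^2)(x)+P(u^2)(x')+\mathbb 1_B(x)/m.\tag{9}$$
Fix $x_0\in A$, and set $b=Pu(x_0)$ and $k=(u-b+\tau)/6$. Then $|k|\le1/2$ and $12k^2\le u^2+b^2+\tau$.

Take $x'=x_0$ in (9) and use $P(u^2)(x_0)\ge b^2$. This gives
$$12Pk\ge P(u^2)+b^2+\tau+\mathbb 1_B/m\ge12P(k^2)+\mathbb 1_B/m.$$
Taking $x=x_0$ instead gives $Pu-b\le\tau/2$ on $A$. Hence $Pk\le\tau/4$ on $A$.

(ii) Let $\pi_0(A)=1$. Put $\Delta=\Delta(p_{\pi_0},p_{\pi_1})$ and $Q=\int k^2(p_{\pi_0}+p_{\pi_1})$. Applying (8) to $k^2$ and using $k^4\le k^2$, we get $Q\le2\tau+\sqrt{\Delta Q}$. Thus $Q\le4\tau+\Delta$. A second application of (8) gives
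$$s\pi_1(B)-2\tau\le\int k(p_{\pi_1}-p_{\pi_0})\le\frac{\Delta+Q}2\le2\tau+\Delta.$$
Divide by $s$ and take the supremum. ∎

**Proof of Proposition 1.** The map $x\mapsto p_x$ is continuous in $\mathbb L^1$. So for $\lambda$ close to $1$ there is $x^*>\lambda$ with $\Delta(p_1,p_{x^*})\le1/9$.

Write $W=c\prod_jK_j(Y_j)$, with the factors rescaled so that $PK_j(1)=1$. Then $c\ge3/4$. Replacing the $j$th coordinate of $(1,\dots,1)$ by $x^*$ shows that $PK_j(x^*)\le1/3$. By (8),
$$P(K_j^2)(1)+P(K_j^2)(x^*)\ge4.$$
Choose $x_j\in\{1,x^*\}$ with $P(K_j^2)(x_j)\ge2$. The second moment at this $\mathbf x$ is at least $\frac9{16}2^d$. ∎

**Proof of Theorem 1.** We may assume $\kappa<\infty$. We condition on $\mathbf X=\mathbf x$ until the last paragraph.

*Step 1: the mean.* Put $a_j=\delta P_jk_j(x_j)$ and $b_j=(1-\delta)P_jh_j(x_j)$. These numbers are nonnegative and $a_j+b_j\le1$. Independently for each $j$, assign the label $1$ with probability $a_j$, the label $2$ with probability $b_j$, and the label $0$ otherwise. Let $S_1$ and $S_2$ count the labels $1$ and $2$.

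The product in (6) has expectation
$$\prod_j\{1+a_j(z-1)+b_jv\}=\mathbb E\,z^{S_1}(1+v)^{S_2}.$$
Consequently,
$$\Psi(\mathbf x):=\mathbb E(W(\mathbf Y)\mid\mathbf X=\mathbf x)=\mathbb E\big[\mathbb 1\{S_1\le r\}\,q(S_2)\big].$$
By (4) and (5),
$$b_j\le\mathbb 1\{x_j\notin A_j^*\}+\frac\delta d\le\frac{12m}\delta\,a_j+\frac\delta d.$$
Since $e^t-1\le2t=\delta/(24m)$, it follows that
$$\mathbb E\,2^{-S_1}e^{tS_2}\le\exp\Big(\sum_j\big(2tb_j-\tfrac12a_j\big)\Big)\le e^{2t\delta}\le2.\tag{10}$$

*Step 2: the polynomial.* We have $q(0)=1$, and the denominator of $q$ satisfies
$$\mathrm T_r\Big(\frac{R+1}{R-1}\Big)\ge\frac12\Big(\frac{\sqrt R+1}{\sqrt R-1}\Big)^r\ge\frac12e^{2r/\sqrt R}\ge\frac1\delta.$$
Hence $|q(i)|\le\delta$ for $1\le i\le R$.

For $i>R$, use $\mathrm T_r(1+2u)\le e^{2r\sqrt u}$ with $u=(i-R)/(R-1)\le2i/R$. The bound $r\le6\ell^2/t$ gives $3r/R\le t/2$ and $tR/2\ge r$. Therefore
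$$|q(i)|\le\delta e^{3ri/R}\le\delta e^{ti/2}\le\delta\,2^{-r}e^{ti},\qquad i>R.$$

*Step 3: the bias.* Since $\mathbb 1\{S_1\le r\}\le2^{r-S_1}$, Step 2 and (10) yield
$$|\Psi(\mathbf x)-\mathbb P(S_1\le r,\ S_2=0)|\le\delta+\delta\,\mathbb E\,2^{-S_1}e^{tS_2}\le3\delta.$$
If $\mathbf x\in\mathbf A$, then $\mathbb ES_2\le\delta$. Moreover, (3) and (4) give $\mathbb ES_1\le\delta m/4\le\delta r$. By Markov's inequality, $\mathbb P(S_1\le r,S_2=0)\ge1-2\delta$.

If $\mathbf x\notin\mathbf A'$, then $b_j\ge(1-\delta)^2$ for some $j$, so $\mathbb P(S_2=0)\le2\delta$. Altogether,
$$\mathbb 1_{\mathbf A}-5\delta\le\Psi\le\mathbb 1_{\mathbf A'}+5\delta.\tag{11}$$

*Step 4: the variance.* By (4),
$$P_j\big((1-\delta k_j)^2\big)=1-2\delta P_jk_j+\delta^2P_j(k_j^2)\le1.$$
On the torus $|z|=1/d$, $|v|=1/(4d\kappa)$, each factor in (6) therefore has conditional $\mathbb L^2$ norm at most $1+1/d$. By independence, the product has norm at most $e$. By Cauchy's formula and Minkowski's inequality, its coefficient $[z^av^s]$ has norm at most $e\,d^a(4d\kappa)^s$.

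Since $r\le R$, we have $|c_s|=|\sum_{i\le s}(-1)^{s-i}\binom siq(i)|\le2^s$. Thus
$$\mathbb E(W(\mathbf Y)^2\mid\mathbf X=\mathbf x)^{1/2}\le V:=e(r+1)^2(8d^2\kappa)^r.$$

Now integrate this second-moment bound and (11) over the law of $\mathbf X$. If $n\ge V^2/\delta^2$, Chebyshev's inequality gives $|\widehat\vartheta-\mathbb E\Psi(\mathbf X)|\le3\delta$ with probability at least $2/3$. This implies (1). Since $r\le288\,m\ell^2/\delta$, the theorem follows. ∎

**Proof of Lemma 2.** (i) Fix $c\in(0,1)$ and $a>\pi/c$. The function $\varphi$ is entire, and it is bounded by some $e^H$ on the strip $|\operatorname{Im}t|<a$. Hence
$$f(z)=e^{-H}\varphi\big(\tfrac{4a}\pi\operatorname{artanh}z\big)$$
is holomorphic and bounded by $1$ in the unit disc, with $f(0)=e^{-H}$. Factoring out its zeros $z_i$ gives
$$-\log|f(x)|=u(x)+\sum_i\log\Big|\frac{1-\bar z_ix}{x-z_i}\Big|,$$
where $u\ge0$ is harmonic and $u(0)+\sum_i(1-|z_i|)\le H$.

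The range $t\in[0,T]$ corresponds to $x\in[0,1-\omega]$, where $\omega\ge e^{-\pi T/(2a)}$. On this range we have three bounds.

- Harnack's inequality gives $u\le2H/\omega$.
- The $i$th summand is at most $(1-|z_i|)/|x-z_i|^2$. So the zeros with $|z_i|\ge1-\omega/2$ contribute at most $4H/\omega^2$.
- There are at most $2H/\omega$ other zeros. Each contributes at most $2T+\log2$, unless $|x-z_i|<e^{-2T}$.

Since $dt/dx\le4a/(\pi\omega)$, we obtain $-\log|\varphi(t)|\le CTe^{\pi T/a}$ on $[0,T]$, outside a set of measure at most $Ce^{-2T+\pi T/a}$. This proves [G].

(ii) We work in logarithmic coordinates, so that $Ph(x)=\mathbb E\,h(x+\log U)$. Write $\widehat v(t)=\int v(x)e^{-itx}dx$. Put $\eta=\frac12\log\lambda$, $\zeta=\varepsilon/(3d)$ and $L=\lceil\log(1/\zeta)\rceil\ge2$.

Let $\psi$ be the probability density proportional to $\{\sin(ex/\eta)/(ex/\eta)\}^{2L}$. Its Fourier transform vanishes outside $[-2eL/\eta,2eL/\eta]$. Its mass outside $[-\eta,\eta]$ is at most $e^{-L}\le\zeta$, because
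$$\int_{|s|>e}s^{-2L}ds=\frac{2e^{1-2L}}{2L-1},\qquad\int_{|s|\le L^{-1/2}}\Big(\frac{\sin s}s\Big)^{2L}ds\ge\frac4{3\sqrt L}.$$

Choose $t_0>0$ such that $\varphi$ has no zero in $[-2t_0,2t_0]$. Let $\chi$ be a smooth even function with values in $[0,1]$, supported in that interval and equal to $1$ on $[-t_0,t_0]$. By Wiener's lemma, $\chi/\varphi=\widehat v$ for some $v\in\mathbb L^1(\mathbb R)$.

Let $S=\mathbb 1_{(0,\infty)}$, $T\ge2eL/\eta$ and $E=\{|t|\le T:|\varphi(t)|\ge\exp(-e^{cT})\}$. Define the real function
$$h_0(y)=(v*\psi*S)(y)+\frac1{2\pi}\int_E\frac{(1-\chi(t))\widehat\psi(t)}{it\,\varphi(t)}\,e^{ity}\,dt,\tag{12}$$
where $*$ is additive convolution. We have
$$(\psi*S)(x)-P(v*\psi*S)(x)=\frac1{2\pi}\int_{\mathbb R}\frac{(1-\chi(t))\widehat\psi(t)}{it}\,e^{itx}\,dt,$$
since both sides have the same derivative and vanish at $-\infty$. For large $T$, condition [G] therefore gives
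$$\|Ph_0-\psi*S\|_\infty\le\frac{e^{-T}}{\pi t_0},\qquad\|h_0\|_\infty\le\|v\|_1+\frac{T\exp(e^{cT})}{\pi t_0}.$$
Take $T=C_1\log d$, with $C_1$ large and independent of $c$. For large $d$, we then have $T\ge2eL/\eta$, and the first bound is at most $\zeta/2$.

The set $J=\{x:\operatorname{dist}(x,\log A)>\eta\}$ consists of at most two half-lines. A sum $h$ of translates of $h_0$ and $1-h_0$ thus satisfies $\|Ph-\psi*\mathbb 1_J\|_\infty\le\zeta$. The function $\psi*\mathbb 1_J$ has values in $[0,1]$. It is at most $\zeta$ on $\log A$ and at least $1-\zeta$ outside $\log A^\lambda$. Hence $(h+\zeta)/(1+2\zeta)$ satisfies (5).

This shows $\log\kappa_\varepsilon=O(d^{cC_1})$ for every $c>0$. ∎

**Proof of Theorem 2.** (i) Write $M=M(\mathbf A,\mathbf A')$. The claim is trivial if $M\le44$. Otherwise put $m=M-1$, $r=\lfloor m/44\rfloor\ge1$ and $B_j=\mathbb R_+\setminus A_j'$.

*Step 1: a family of product laws.* By the minimality of $M$, there are pairs $(\pi_{0j},\pi_{1j})$ with $\pi_{0j}(A_j)=1$ and
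$$\Lambda-m\sum_j\Delta_j>m^2.$$
Here $\Lambda=\sum_j\pi_{1j}(B_j)$, and $\Delta_j=\Delta(p_{0j},p_{1j})$ compares the corresponding densities of $Y_j$.

Replace $\pi_{1j}$ by $\pi_{0j}+(8r^2/\Lambda)(\pi_{1j}-\pi_{0j})$, and keep the notation. By the convexity of $\Delta$, we now have
$$\sum_j\pi_{1j}(B_j)=8r^2,\qquad\sum_j\Delta_j\le\frac{8r^2}m\le\frac{2r}{11}.$$
For $s\in[0,1]$, let $F_s=\bigotimes_j\{(1-s)\pi_{0j}+s\pi_{1j}\}$. Then $F_0(\mathbf A)=1$ and $F_s(\mathbf A')\le e^{-8r^2s}$.

*Step 2: two priors.* Let $s_0=1/(4r^2)$ and $\mathcal K=\{0\}\cup[s_0,1]$. Suppose that a polynomial $f$ of degree at most $r$ is within $\eta$ of $\mathbb 1_{\{0\}}$ on $\mathcal K$. Markov's inequality for polynomials states that $\|f'\|\le2r^2\|f\|$ in the supremum norm on $[0,1]$. It gives $\|f\|\le\eta+\|f\|/2$. Hence $1-\eta\le2\eta$, that is, $\eta\ge1/3$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $\mathcal K$ of norm $2$ that annihilates all polynomials of degree at most $r$ and satisfies $\nu(\{0\})\ge2/3$. Its positive and negative parts $\nu^\pm$ are probability measures, and $\nu^-$ is carried by $[s_0,1]$. The mixtures $F^\pm=\int F_s\,\nu^\pm(ds)$ satisfy
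$$F^+(\mathbf A)-F^-(\mathbf A')\ge\tfrac23-e^{-2}>\tfrac12\ge2\varepsilon.$$

*Step 3: the distance.* Put $\bar p_j=(p_{0j}+p_{1j})/2$ and $u_j=(p_{1j}-p_{0j})/(2\bar p_j)$. Under $\bar p=\bigotimes_j\bar p_j$, the $u_j$ are independent and centred, with variances $\Delta_j/2$.

The density of $\mathbf Y$ under $F_s$ is $\bar p\prod_j\{1+(2s-1)u_j\}$. The densities under $F^+$ and $F^-$ therefore differ by
$$\bar p\sum_{I\subseteq\{1,\dots,d\},\ |I|>r}\ \int(2s-1)^{|I|}\,\nu(ds)\ \prod_{j\in I}u_j.$$
By the Cauchy–Schwarz inequality and orthogonality, the squared total variation distance is at most
$$\sum_{i>r}\frac{(r/11)^i}{i!}\le\sum_{i>r}\Big(\frac e{11}\Big)^i\le\frac{4^{-r}}3.$$
The two-point principle gives $n\ge2^r/\sqrt3$. Since $r\ge M/44-1$, claim (i) follows.

(ii) We may assume that $n=N_{\varepsilon^2/4}(\mathbf A,\mathbf A')$ is finite. Let $f_-$ and $f_+$ be the lower and upper bounds in (5). With $\pi_0,\pi_1$ ranging over all probability measures, the minimax theorem gives
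$$\begin{aligned}V&:=\max_{\|h\|_\infty\le n}\{\inf(Ph-f_-)+\inf(f_+-Ph)\}\\&=\inf_{\pi_0,\pi_1}\Big\{n\|p_{\pi_1}-p_{\pi_0}\|_1+\int f_+\,d\pi_0-\int f_-\,d\pi_1\Big\}.\end{aligned}$$

Suppose that $V<0$. Then there is a pair for which $a=\pi_0(A^c)$ and $b=\pi_1(B)$ satisfy
$$b\ge\varepsilon/d,\qquad a\le(1-\varepsilon)b,\qquad\|p_{\pi_1}-p_{\pi_0}\|_1\le b/n.$$
By mixing both measures with the same point mass in $A$, we can arrange that $b=\varepsilon/d$ while keeping the other two inequalities. Then
$$\pi_0^{\otimes d}(\mathbf A)-\pi_1^{\otimes d}(\mathbf A')\ge d(b-a)(1-b)^{d-1}\ge\varepsilon^2(1-\varepsilon)>\varepsilon^2/2.$$
The corresponding laws of $\mathbf Y$ are at total variation distance at most $\varepsilon/(2n)<1/(3n)$. This contradicts the two-point principle.

Hence $V\ge0$. For a maximiser $h$, the function $h-\inf(Ph-f_-)$ satisfies (5) and is bounded by $2n+1\le3n$. ∎

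### A.3. Proofs of Sections 3 and 4

**Proof of Theorem 3.** Let $1<\mu<\lambda$. Then $A^\lambda=(A^\mu)^{\lambda/\mu}$. Theorem 2(i), Theorem 1 with $A_j^*=A^\mu$, and Lemma 2(ii) give
$$\frac{\log2}{44}\,M_d(\lambda)\le\log(4N_d(\lambda))\le M_d(\mu)\,d^{o(1)}.\tag{13}$$
The first assertion now follows from (3).

Let $b\ge0$. If $D_\lambda(m)\le m^{-b}$ for all large $m$, then $M_d(\lambda)=O(d^{1/(2+b)})$. If $D_\lambda(m)\ge m^{-b}$ for some $m$, then the monotonicity of $D_\lambda$ gives $M_d(\lambda)>m$ for every $d>m^{2+b}$. Hence, for every $\lambda>1$,
$$\limsup_{d\to\infty}\frac{\log M_d(\lambda)}{\log d}=\frac1{2+\rho(\lambda)},$$
and this is a limit whenever the lower limit defining $\rho(\lambda)$ is one. Insert this in (13) and let $\mu\uparrow\lambda$. ∎

**Proof of Theorem 4.** Condition [G] holds in each case, for Gamma errors by Stirling's formula. Let $B=\mathbb R_+\setminus A^\lambda$. We use two consequences of Lemma 1, valid for $w\in(0,1]$.

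**(U)** Suppose that for all large $T$ there is a function $k$ as in Lemma 1(ii) with $\tau=e^{-T+o(T)}$ and $s=e^{-wT+o(T)}$. Since $D_\lambda$ is nonincreasing, it follows that $D_\lambda(m)\le m^{1-1/w+o(1)}$.

**(L)** Call $k$ *$\tau$-admissible* if $|k|\le1$ and $P(k^2)\le Pk\le\tau$ on $A$. Suppose that some $x^*$ in the closure of $B$ in $\mathbb R_+$ satisfies $Pk(x^*)\le C\tau^w$ for all $\tau\in(0,1]$ and all $\tau$-admissible $k$. Since $Pk$ is continuous, (4) gives $1/(12m)\le C(D_\lambda(m)/m)^w$. Hence $D_\lambda(m)\ge c\,m^{1-1/w}$.

(i) Let $u_0$ be the essential supremum of $U$. Apply Lemma 1(ii) with $k=\mathbb 1_{(u_0,\infty)}$, $\tau=0$ and $s=\mathbb P(U>u_0/\lambda)>0$. It shows that $D_\lambda(m)=0$ for large $m$. Thus $\rho\equiv\infty$.

(ii) In (12), take $E=\mathbb R$ and a smooth density $\psi$ supported in $(-\eta,\eta)$. The integral converges absolutely, and $Ph_0=\psi*S$. We obtain a bounded $h$ with $\mathbb 1_B\le Ph\le\mathbb 1_{A^c}$. If $\pi_0(A)=1$, then (8) gives
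$$\pi_1(B)\le\|h\|_\infty\sqrt{2\Delta(p_{\pi_0},p_{\pi_1})}.$$
Hence $D_\lambda(m)\le\|h\|_\infty^2/(2m)$.

Conversely, let $\pi_0$ be the point mass at $x$, and let $\pi_1$ put masses $1-s$ and $s$ at $x$ and $x'$. Then $\Delta(p_{\pi_0},p_{\pi_1})\le Cs^2$, so $D_\lambda(m)\ge c/m$ for large $m$. Both arguments apply to smaller tolerances as well. Thus $\rho=1$ on $(1,\lambda]$, as a limit.

(iii) In logarithmic coordinates, $Pk$ is a Gaussian convolution. It extends to an entire function, and these extensions are bounded on compact sets uniformly over $|k|\le1$.

Choose a nondegenerate interval $[a-b,a+b]\subseteq\log A$ and a point $x^*\in B$. Write $\log x^*=a+b(z_0+z_0^{-1})/2$ with $|z_0|>1$. For $\tau$-admissible $k$, the function $z\mapsto Pk(a+b(z+z^{-1})/2)$ is bounded by $\tau$ on $|z|=1$, and by a constant $C_R$ on $|z|=R>|z_0|$. Hadamard's three-circles theorem gives the hypothesis of (L) with $w=1-\log|z_0|/\log R$. Letting $R\to\infty$ shows that $\rho\equiv0$, as a limit.

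(iv) By scaling, let $g(u)=u^{a-1}e^{-u}/\Gamma(a)$. With $\theta=1/x$,
$$Pk(1/\theta)=\theta^a\mathcal L(\theta),\qquad\mathcal L(\theta)=\frac1{\Gamma(a)}\int_0^\infty k(y)\,y^{a-1}e^{-\theta y}\,dy.$$
We verify (U) with the stated $w$, and (L) with exponents arbitrarily close to $w$. This gives $\rho=1/w-1$, as a limit. Since $w$ is continuous in $\lambda$, Theorem 3 then yields the claim.

*The case $A=(0,1]$, $\lambda\ge2$.* For (U), take $k=\mathbb 1_{(T,\infty)}$, $\tau=\mathbb P(U>T)$ and $s=\mathbb P(U>T/\lambda)$.

For (L), let $0<w'<1/\lambda$. The ratio $p_\lambda(y)/p_1(y)=\lambda^{-a}e^{(1-1/\lambda)y}$ belongs to $\mathbb L^{1/(1-w')}(p_1)$. Since $1/w'\ge2$, Hölder's inequality gives
$$Pk(\lambda)\le C\{P(|k|^{1/w'})(1)\}^{w'}\le C\tau^{w'}.$$

*Verification of (L) in the other two cases.* Let $k$ be $\tau$-admissible.

First let $A=(0,1]$, $\lambda<2$ and $c\in(1/2,1/\lambda)$. The Cauchy–Schwarz inequality and $P(k^2)(1)\le\tau$ give
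$$|\mathcal L(\theta)|\le(2c-1)^{-a/2}\sqrt\tau\qquad\text{for }\operatorname{Re}\theta\ge c.$$
Also $|\mathcal L|\le\tau$ on $[1,\infty)$. Apply the three-lines theorem to $\mathcal L(c+(1-c)\sin\zeta)$ on the strip $0\le\operatorname{Re}\zeta\le\pi/2$. It gives
$$Pk(\lambda)\le C_c\,\tau^{\frac12+\frac1\pi\arcsin\frac{1/\lambda-c}{1-c}}.$$
The exponent tends to $w$ as $c\downarrow1/2$.

Next let $A=[1,\infty)$ and $c\in(0,1)$. From $P(k^2)(1/c)\le\tau$ we get $|\mathcal L(\theta)|\le c^{-a}\sqrt\tau$ for $\operatorname{Re}\theta\ge c$. Also $|\mathcal L|\le c^{-a}\tau$ on $[c,1]$. Apply the three-lines theorem to $\mathcal L(c+(1-c)/\sin\zeta)$, which extends continuously to $\zeta=0$ by the Riemann–Lebesgue lemma. It gives
$$Pk(1/\lambda)\le C_c\,\tau^{\frac12+\frac1\pi\arcsin\frac{1-c}{\lambda-c}}.$$
The exponent tends to $w$ as $c\downarrow0$.

*Verification of (U) in the other two cases.* We construct $k$ by Laplace inversion. Let $\beta\in(\pi/2,\pi)$. Let $\Sigma$ be holomorphic near the sector $\{\theta\ne0:|\arg\theta|\le\beta\}$, bounded on it, and real on $\mathbb R_+$. Let $\mathcal C$ be the upward-oriented contour formed by the arc $\{|\zeta|=1,|\arg\zeta|\le\beta\}$ and the rays $\{|\zeta|\ge1,\arg\zeta=\pm\beta\}$. Put
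$$k(y)=\frac{\Gamma(a)}{2\pi i}\int_{\mathcal C}e^\zeta\,\zeta^{-a}\,\Sigma(\zeta/y)\,d\zeta.$$
Then $k$ is real, and
$$Pk(1/\theta_0)=\Sigma(\theta_0)\ \text{ for }\theta_0>0,\qquad\|k\|_\infty\le\frac{C\sup|\Sigma|}{|\cos\beta|}.\tag{14}$$
The bound is immediate. For the identity, substitute $\zeta=\theta y$ and move the arc to radius $\theta_0/2$. Fubini's theorem and Cauchy's formula then give
$$\mathcal L(\theta_0)=\frac1{2\pi i}\int\frac{\theta^{-a}\Sigma(\theta)}{\theta_0-\theta}\,d\theta=\theta_0^{-a}\Sigma(\theta_0).$$

Now define
$$E_T(z)=e^{-T}\cosh\Big(\frac T\pi\arccos z\Big).$$
The principal branch of $\arccos$ changes sign across $[1,\infty)$, so $E_T$ is holomorphic on $\mathbb C\setminus(-\infty,-1]$. It has the following properties.

- We have $|E_T(z)|\le\exp(-T+\frac T\pi\operatorname{Re}\arccos z)\le1$.
- We have $|E_T|\le e^{-T}$ on $[1,\infty)$, and $E_T>0$ on $(-1,1]$.
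- If $w=\frac12+\frac1\pi\arcsin z_*$, then $E_T\ge\frac12e^{-wT}$ on $(-1,z_*]$.
- If $\beta\in[\pi/2,\pi)$ and $|\arg z|\le\beta$, then $|E_T(z)|\le e^{-T(1-\beta/\pi)}$.

The last property follows from the first, because the identity $\cos(p+iq)=\cos p\cosh q-i\sin p\sinh q$ shows that $|\arg\cos(p+iq)|>p$ for $p\in(\pi/2,\pi)$.

For $A=[1,\infty)$, take $\Sigma(\theta)=E_T(1/\theta)$, $z_*=1/\lambda$ and $\beta=\pi/2+1/T$. By (14), $Pk(x)=E_T(x)$ and $\|k\|_\infty\le CTe^{-T/2}$. So (U) applies with $\tau=C'T^2e^{-T}$ and $s=e^{-wT}/2$.

For $A=(0,1]$ and $\lambda<2$, take
$$\Sigma(\theta)=\frac{E_T(2\theta-1)}{(1+\theta)^2},\qquad z_*=\frac2\lambda-1,\qquad\beta=\frac{3\pi}4.$$
By (14), $\|k\|_\infty\le C$ and $Pk\ge-e^{-T}$ everywhere. Moreover, $Pk\le e^{-T}$ on $A$ and $Pk\ge e^{-wT}/8$ on $B$.

It remains to bound $P(k^2)$ on $A$. In the variable $\theta=\zeta/y$, move the contour to the line $\operatorname{Re}\theta=1/2+1/y$. The factor $(1+\theta)^{-2}$ justifies this. On that line $|E_T(2\theta-1)|\le e^{-T/2}$ and $|\theta|^{-a}\le y^a$, so
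$$|k(y)|\le Cy\,e^{(y-T)/2}.$$
This majorant increases in $y$. For $x\le1$ and $T\ge1$ we therefore obtain
$$P(k^2)(x)\le C\,\mathbb E\min\{1,U^2e^{U-T}\}\le C'T^{a+2}e^{-T}.$$
After dividing $k$ by a constant, (U) applies. ∎
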